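# QUANTILE-BASED ORDINAL OPTIMIZATION WITH ONE BIT PER SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study selection of the system with the largest $p$th quantile when no sample is recorded. Each sample is compared with one adaptively chosen threshold, and only the outcome is observed. The distributions are continuous, and each system's share of the budget is fixed in advance. The benchmark is the exponential rate at which the probability of false selection decays when sample quantiles are computed from the full data. A policy that searches for each quantile separately retains at most half of this rate in the worst case. We propose a policy in which all systems share one moving threshold. For the median under equal allocation it retains a fraction of at least $12\sqrt2-16>0.97$, for any number of systems and any gaps. For other quantiles and allocations the same bound holds up to an explicit correction that vanishes with the benchmark rate. Some loss is unavoidable: for every quantile and allocation, the best worst-case fraction is strictly less than one.

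## 1 INTRODUCTION

Suppose that a simulation budget is divided among $k$ systems in order to find the one with the largest $p$th quantile. The standard rule stores the output and compares sample quantiles. Its probability of false selection decays exponentially, at a rate characterized by Pasupathy et al. (2010) and used by Shin et al. (2016, 2022) to design sampling policies.

In the derivation of this rate, a sample $X$ enters only through an indicator $\mathbf I\{X\le x\}$. The Hoeffding-based heuristic of Shin et al. (2016) likewise judges all systems by their empirical distributions at a single point. The relevant point is unknown while the samples are drawn, however, so the samples are kept. We ask whether they are needed: *how much of the rate survives if each sample yields only one such indicator?* The question arises whenever an experiment reports only whether a target was met, or the output is processed recursively to save storage.

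We treat continuous distributions under a fixed allocation. The obvious approach, which runs a separate threshold search for each system, loses at least half of the rate in the worst case, even when the rate is small. Our policy instead moves one common threshold and credits the system that looks best there. It loses less than 3% for the median under equal allocation. For every other quantile and allocation, it loses less than 3% once the rate is small enough. No smoothness or shape condition is needed. We also prove that no policy removes the loss on all instances, and that very unequal allocations can force a larger loss.

The closest work is that of Lau and Scarlett (2025), who identify the best quantile from threshold queries at fixed confidence. Their bounds match the full-data sample complexity up to logarithmic factors, and in some regimes up to constant factors. Chen et al. (2023) prove exponential tail bounds for averaged recursive quantile estimators and apply them to selection. Both works estimate each quantile separately. For a single distribution, one adaptive bit per sample can match the asymptotic variance of the sample median (Kipnis and Duchi 2022). In noisy binary search and monotone thresholding, Gretta and Price (2024) and Cheshire et al. (2021) determine the dependence on the error probability up to constant factors. Our subject is that constant factor for selection, measured against each instance's own rate.

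We work in the large deviations framework of Glynn and Juneja (2004). Learning the optimal allocation has its own cost even with full data, as Degenne (2023) and Li and Wan (2026) show for means. Fixing the allocation isolates the cost of discarding the samples.

Section 2 formulates the problem. Section 3 presents the policy and the main results, and Section 4 compares the guarantees. The proofs are in the Appendix.

## 2 FORMULATION

### 2.1 Model Primitives

Fix $k\ge2$, $p\in(0,1)$, and an allocation $\boldsymbol\alpha$ with positive entries summing to one. An *instance* is a vector $\boldsymbol F=(F_1,\dots,F_k)$ of distribution functions satisfying:

(F1) Each $F_j$ is continuous, and $F_j(x)=p$ has a unique solution $\xi_j$.

(F2) The largest $\xi_j$ is unique, and $0<F_j<1$ on $[\min_i\xi_i,\max_i\xi_i]$ for each $j$.

Formulas are written with system 1 as the best, which the decision maker does not know.

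For each budget $T$, a *one-bit policy* $\boldsymbol\pi$ samples the systems in a deterministic order $\pi_1,\dots,\pi_T$. The number $N_{jt}$ of samples from system $j$ up to stage $t$ satisfies $\max_{t\le T}|N_{jt}-\alpha_jt|=o(T)$. In stage $t$ the policy chooses a threshold $x_t$ from the earlier bits, possibly at random. It then observes $\mathbf I\{X_t\le x_t\}$, where $X_t$ is a fresh sample from $F_{\pi_t}$. After stage $T$ it selects a system. Let $\mathrm{FS}_T$ be the event that this system is not the best.

### 2.2 Large Deviations Preliminaries

Let $\mathrm{kl}(q,q')$ be the Kullback–Leibler divergence between Bernoulli laws, and put $I_j(x)=\mathrm{kl}(p,F_j(x))$.

**Proposition 1** (Shin et al. 2016, Proposition 1) If the samples are fully observed and the largest sample quantile is selected, then $-T^{-1}\log\mathsf P(\mathrm{FS}_T)$ converges to

$$\rho=\min_{j\ne1}\ \inf_{x\in[\xi_j,\xi_1]}\{\alpha_1I_1(x)+\alpha_jI_j(x)\}.\tag{1}$$

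Under (F1)–(F2) we have $0<\rho<\infty$. We write $v=p(1-p)$ and

$$p_\tau=\frac{pe^\tau}{1-p+pe^\tau},\qquad K(\tau)=\mathrm{kl}(p,p_\tau)=\log(1-p+pe^\tau)-p\tau .$$

If $Y$ is Bernoulli with mean $p_\tau$, direct calculation gives

$$\log\mathsf E\,e^{s(Y-p)}=K(\tau+s)-K(\tau),\qquad \mathrm{kl}(p+\nu,p_\tau)=K(\tau)-\nu\tau+\mathrm{kl}(p+\nu,p).\tag{2}$$

### 2.3 Problem Formulation

**Definition 1** (Efficiency) The exponent and the efficiency of a one-bit policy are

$$e(\boldsymbol\pi,\boldsymbol F)=\liminf_{T\to\infty}-\frac1T\log\mathsf P(\mathrm{FS}_T),\qquad \mathscr E(\boldsymbol\pi,\boldsymbol F)=\frac{e(\boldsymbol\pi,\boldsymbol F)}{\rho}.$$

The quantity of interest is the largest efficiency that can be guaranteed without knowing the distributions:

$$\mathscr E^*=\sup_{\boldsymbol\pi}\ \inf_{\boldsymbol F}\ \mathscr E(\boldsymbol\pi,\boldsymbol F).$$

It depends only on $k$, $p$ and $\boldsymbol\alpha$.

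## 3 PROPOSED POLICY AND MAIN THEORETICAL RESULTS

### 3.1 A Naive Approach: Separate Thresholds

Call a policy *separate* if the thresholds for each system depend only on that system's own bits and on independent randomization. The final selection may use all the bits. This class includes running stochastic approximation or noisy binary search on each system under the given allocation.

**Proposition 2** (Loss under separate thresholds) For every $k$, $p$, $\boldsymbol\alpha$, every separate policy $\boldsymbol\pi$ and every $\rho_0>0$,

$$\inf\{\mathscr E(\boldsymbol\pi,\boldsymbol F):\rho\le\rho_0\}\le\tfrac12 .$$

The difficulty is that a quantile can appear to lie in one place for half of the run and elsewhere for the other half. Either appearance can then be explained by a deviation lasting only half of the budget.

### 3.2 Alternative Approach: A Shared Threshold

The following policy steers a common threshold toward a point that divides the leading system from the runner-up. It stores $O(k)$ numbers and estimates no individual quantile.

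**Algorithm 1**

> Let $n=\lfloor\sqrt T\rfloor$, $m=T/n$, $h=n^{-1/2}$ and $x=0$. Give every system the score 0.
>
> **for** rounds $i=1,\dots,n$ **do**
>
> 1. For each $j$, compare $\lfloor\alpha_jm\rfloor$ samples with $x$. Let $q_j$ be the fraction at or below $x$, and put $z_j=\sqrt{\alpha_j}\,(q_j-p)$.
> 2. Let $z_{(1)}\le z_{(2)}$ be the two smallest values. Add $z_{(2)}-z_{(1)}$ to the score of a system attaining $z_{(1)}$, called the leader.
> 3. Replace $x$ by $x-h(z_{(1)}+z_{(2)})$.
>
> **end for**
>
> Select a system with the largest score. Any remaining samples are ignored.

Step 3 is a recursion of the Robbins and Monro (1951) type. For two systems under equal allocation, the policy is a recursive relative of the median test of Mood (1950).

**Theorem 1** (Performance of Algorithm 1) Let $c_0=12\sqrt2-16=0.9705\ldots$ For every $k$ and every instance, Algorithm 1 satisfies the following.

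(a) For any $p$ and $\boldsymbol\alpha$,

$$\mathscr E(\boldsymbol\pi,\boldsymbol F)\ \ge\ c_0-\sqrt{\frac{2\rho}{p(1-p)\min_j\alpha_j}}\,.$$

(b) If $p=1/2$ and $\alpha_j=1/k$ for all $j$, then $\mathscr E(\boldsymbol\pi,\boldsymbol F)\ge c_0$.

**Remark 1** (Origin of the constant) By (1), between the two quantiles the point $(\sqrt{\alpha_1I_1(x)},\sqrt{\alpha_jI_j(x)})$ stays on or outside a quarter circle of radius $\sqrt\rho$. An apparent tie is therefore expensive wherever the threshold is. For small $\rho$, the ideal Chernoff bound would weight $z_1$ and $z_j$ by a point of such an arc, depending on $x$. Because the moves of the threshold telescope, the analysis may use any weights depending on $x$ whose *sum* is constant. A line approximates a quarter circle with relative radial error $3-2\sqrt2$, and $c_0=1-(3-2\sqrt2)^2$.

### 3.3 Limits of One-Bit Policies

Since the loss in Theorem 1 is small, one might expect a better policy to remove it. This is impossible, even with different and jointly chosen thresholds, unlimited memory, and an arbitrary selection rule.

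**Theorem 2** (No policy is lossless) For every $k\ge2$, $p$ and $\boldsymbol\alpha$, we have $\mathscr E^*<1$. In particular, for the median under equal allocation,

$$12\sqrt2-16\ \le\ \mathscr E^*<1\qquad\text{for every }k .$$

The proof considers runs in which system 1 leads for half of the budget and the two best systems finish tied. If the tie arises because system 2 rises, a lossless policy must have placed nearly all its thresholds at the quantile of system 1. If it arises because system 1 falls, they must have been at the quantile of system 2. The first half of the run does not reveal which will happen.

The correction in Theorem 1(a) cannot be dropped in general, whatever policy is used.

**Proposition 3** (Unequal allocations) For $k=2$ and $p=1/2$, we have $\limsup_{\alpha_2\to0}\mathscr E^*\le6/7$.

## 4 COMPARISON WITH BENCHMARK POLICIES

The table lists worst-case efficiencies.

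| Policy | Any fixed $p,\boldsymbol\alpha$, as $\rho\to0$ | Median, equal allocation, all instances |
|---|---|---|
| Sample quantiles from full data | $1$ | $1$ |
| Any separate one-bit policy | $\le1/2$ | $\le1/2$ |
| Algorithm 1 | $\ge0.9705$ | $\ge0.9705$ |
| Supremum over one-bit policies | $\ge0.9705$ | in $[0.9705,1)$ |

In both regimes, a budget about 3% larger compensates, at the level of exponents, for never recording a sample. Separate searches need at least twice the budget on some instances. These are asymptotic worst-case statements. They do not describe small budgets, and separate searches may do better under shape restrictions. The exact value of $\mathscr E^*$ remains open.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

For $u\in[0,\rho]$, define $\tau_1(u)\ge0$ and $\tau_j(u)\ge0$, $j\ne1$, by

$$\alpha_1K(-\tau_1)=u,\qquad \alpha_jK(\tau_j)=\rho-u .$$

**Lemma 1** Let $a,b:[0,\rho]\to[0,\infty)$ be continuous, with $a+b$ constant and $a(0)=b(\rho)=0$. Then Algorithm 1 has exponent at least $\rho-\Lambda$, where

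$$\Lambda=\max_{u\in[0,\rho],\ j\ne1}\Big\{\alpha_1K\Big(\frac{a}{\sqrt{\alpha_1}}-\tau_1\Big)+\alpha_jK\Big(\tau_j-\frac{b}{\sqrt{\alpha_j}}\Big)\Big\}.$$

*Proof.* Put $u(x)=\min\{\rho,\alpha_1I_1(x)\}$ for $x\le\xi_1$, and $u(x)=0$ for $x\ge\xi_1$. This function is continuous, and through it we regard $a,b,\tau_1,\tau_j$ as functions of $x$.

By (1) and monotonicity, $u(x)=\rho$ whenever $x\le\xi_j$ for some $j\ne1$. Also $\alpha_jI_j(x)\ge\rho-u(x)$ for $x\ge\xi_j$. Hence

$$F_1(x)\le p_{-\tau_1}\ \text{ if }u(x)>0,\qquad F_j(x)\ge p_{\tau_j}\ \text{ if }u(x)<\rho.\tag{3}$$

*Step 1: one round.* Let $\lambda=(a+b)/2$, $\theta=(b-a)/2$ and $D=z_{(1)}+z_{(2)}$. Let $S=z_{(2)}-z_{(1)}$ if system 1 leads, and $S=z_{(1)}-z_{(2)}$ otherwise. Then

$$Z:=az_1-b\min_{j\ne1}z_j\ \ge\ -\theta D-\lambda S.\tag{4}$$

If system 1 leads, this is an equality. Otherwise the right side equals $az_{(2)}-bz_{(1)}$, where $z_{(2)}\le z_1$ and $z_{(1)}=\min_{j\ne1}z_j$.

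*Step 2: telescoping.* The function $\theta(x)$ equals $-\lambda$ far to the left and $\lambda$ far to the right. It is therefore uniformly continuous, with modulus $\omega$ say, and its antiderivative $\Theta$ is bounded below. Index the rounds by $i$. Since $|D_i|\le2$,

$$|\Theta(x_{i+1})-\Theta(x_i)+h\theta(x_i)D_i|\le2h\,\omega(2h).$$

Summing gives, on every sample path,

$$\sum_{i=1}^n\theta(x_i)D_i\le\frac{\Theta(0)-\inf\Theta}{h}+2n\,\omega(2h)=o(n).$$

On $\mathrm{FS}_T$, the score of system 1 is at most the sum of the other scores, so $\sum_iS_i\le0$. By (4), $\mathrm{FS}_T$ implies $\sum_iZ_i\ge-o(n)$, where the $o(n)$ is deterministic.

*Step 3: exponential moments.* Condition on the earlier rounds. By (2), (3) and stochastic monotonicity,

$$\log\mathsf E\,e^{maz_1}\le m\big[\alpha_1K(a/\sqrt{\alpha_1}-\tau_1)-u\big]+O(1),$$

$$\log\mathsf E\,e^{-mbz_j}\le m\big[\alpha_jK(\tau_j-b/\sqrt{\alpha_j})-(\rho-u)\big]+O(1).$$

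When a condition in (3) fails, the corresponding weight is zero and the bound is trivial. The $O(1)$ terms come from rounding $\alpha_jm$, and they are uniform in $x$ because $K$ is Lipschitz.

The systems are conditionally independent, and $e^{-mb\min_{j\ne1}z_j}\le\sum_{j\ne1}e^{-mbz_j}$. So $\mathsf E(e^{mZ_i}\mid\text{past})\le Ce^{-m(\rho-\Lambda)}$ for a constant $C$. Markov's inequality now gives

$$\mathsf P(\mathrm{FS}_T)\le C^n e^{-T(\rho-\Lambda)+o(T)}.$$

Since $n=o(T)$, the lemma follows. ∎

Write $\beta_0=3-2\sqrt2$, so that $c_0=1-\beta_0^2$.

*Proof of (a).* Let $\eta$ be the square root in the statement. We may assume $\eta\le1$. Since $K''(\tau)=p_\tau(1-p_\tau)$ lies between $ve^{-|\tau|}$ and $ve^{|\tau|}$, for $\tau\ge0$ we have

$$\frac{v\tau^2}{2+\tau}\le v(e^{-\tau}-1+\tau)\le K(\pm\tau)\le\frac{v\tau^2e^\tau}{2}.\tag{5}$$

Suppose $K(\pm\tau)=v\sigma^2/2$ with $\sigma\ge0$. Then (5) gives $\tau^2\le\sigma^2(1+\tau/2)$ and $\sigma\le\tau e^{\tau/2}$. Together these imply $|\tau-\sigma|\le\sigma^2/2$.

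Write $u=\rho\cos^2\phi$ with $\phi\in[0,\pi/2]$, and choose

$$(a,b)=\kappa\sqrt{2\rho/v}\,(\cos\phi,\sin\phi),\qquad \kappa=\frac{4-2\sqrt2}{\cos\phi+\sin\phi}.$$

These weights satisfy the conditions of Lemma 1, and $|\kappa-1|\le\beta_0$. Take $\sigma=\sqrt{2u/(v\alpha_1)}\le\eta$ and $\beta=\beta_0+\eta/2$. Then

$$|a/\sqrt{\alpha_1}-\tau_1|=|\kappa\sigma-\tau_1|\le\beta\sigma .$$

By (5), the first term in $\Lambda$ is at most $\beta^2e^{\beta\eta}u$. In the same way, the second is at most $\beta^2e^{\beta\eta}(\rho-u)$. The function $\eta\mapsto\beta^2e^{\beta\eta}$ is convex, equals $\beta_0^2$ at 0, and is less than 1 at $\eta=1$. Thus $\Lambda\le(\beta_0^2+\eta)\rho$. ∎

*Proof of (b).* Here $K(\tau)=\log\cosh(\tau/2)\le\tau^2/8$. Let $U$ be the inverse of $K$ on $[0,\infty)$. Using $1-e^{-2r}\ge2re^{-r}$,

$$0\ge U''(r)=-2e^{-2r}(1-e^{-2r})^{-3/2}\ge-2(2r)^{-3/2}=(\sqrt{8r})''.$$

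So $U$ is concave and $U(r)-\sqrt{8r}$ is convex. Both vanish at 0, so they are respectively subadditive and superadditive.

Put $R=k\rho$. All $\tau_j$ with $j\ne1$ equal $\tau_2$, and $\Sigma=\tau_1+\tau_2=U(ku)+U(R-ku)$ satisfies

$$U(R)\le\Sigma\le U(R)+(\sqrt2-1)\sqrt{8R}.$$

Let $M=U(R)+\beta_0\sqrt{8R}$. Since $\sqrt2-1-\beta_0=\sqrt2\beta_0$,

$$-\beta_0\sqrt{8R}\le\Sigma-M\le\sqrt2\,\beta_0\sqrt{8R}.\tag{6}$$

Choose

$$\sqrt k\,(a,b)=\begin{cases}(M/\Sigma)(\tau_1,\tau_2),&\Sigma\le M,\\[2pt] (\tau_1,\tau_2)-\tfrac12(\Sigma-M)(1,1),&\Sigma\ge M.\end{cases}$$

These weights are continuous and have constant sum. They are nonnegative because $\tau_1,\tau_2\le M$. The first case applies at $u=0$ and $u=\rho$, so $a(0)=b(\rho)=0$.

The squared distance from $\sqrt k(a,b)$ to $(\tau_1,\tau_2)$ is at most $(\Sigma-M)^2$ in the first case, and equals $(\Sigma-M)^2/2$ in the second. By (6) it is at most $8\beta_0^2R$ in both. Hence $\Lambda\le\beta_0^2R/k=\beta_0^2\rho$. ∎

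### A.2 Two Tools for the Upper Bounds

A *response law* $\mathsf Q$ specifies the probability $Q_t$ that the bit in stage $t$ equals 1, as a function of the stage, the system and the threshold. It need not come from an instance. When a policy is run against $\mathsf Q$, the *cost* of an instance is

$$C_T(\boldsymbol F)=\frac1T\sum_{t=1}^T\mathrm{kl}\big(Q_t,F_{\pi_t}(x_t)\big).$$

The next lemma is a standard change of measure. Laws that change during the run are also used by Komiyama et al. (2022).

**Lemma 2** Suppose $Q_t\le MF_{\pi_t}(x_t)$ and $1-Q_t\le M(1-F_{\pi_t}(x_t))$ for a constant $M$. If $c<e(\boldsymbol\pi,\boldsymbol F)$, then

$$\mathsf Q\big(\text{the selection is false for }\boldsymbol F,\ C_T(\boldsymbol F)\le c\big)\to0 .$$

*Proof.* Let $\mathcal L$ be the log-likelihood ratio of $\mathsf Q$ to $\mathsf P$. Under $\mathsf Q$, the difference $\mathcal L-TC_T$ is a sum of martingale differences with bounded variances. For $c<c'<e(\boldsymbol\pi,\boldsymbol F)$, the probability in question is at most

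$$\mathsf Q\big(\mathcal L-TC_T>(c'-c)T\big)+e^{c'T}\mathsf P(\mathrm{FS}_T),$$

and both terms tend to 0. ∎

The second tool restricts the thresholds. When we specify a distribution *on a window* $[s,s']$, we complete it by

$$F(x)=F(s)e^{x-s}\ \ (x<s),\qquad 1-F(x)=(1-F(s'))e^{s'-x}\ \ (x>s').$$

For all such distributions, a comparison outside the window can be simulated by a comparison at the nearer endpoint and an independent coin. We may therefore assume that the thresholds for these systems lie in the window. This modification keeps a separate policy separate.

### A.3 Proof of Proposition 2

Fix a small $\varepsilon>0$. For $w\in(0,\varepsilon]$ put $y=\varepsilon^2w$ and $J_w=(y/2,w)$. On the window $[-\varepsilon,\varepsilon]$, let $F(x)=p+x$ and $B=F-\varepsilon w$. Let $A$ agree with $F$ outside $J_w$, satisfy $A(y)=p+(1-\varepsilon)w$, and be linear on $[y/2,y]$ and on $[y,w]$.

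Form two instances by giving system 1 the law $A$ or the law $B$. The other systems are normal with small variance. System 2 has $p$th quantile $y$, and any remaining systems have $p$th quantile $-1$. The best system is 2 under $A$ and 1 under $B$.

As the variance tends to zero, the two rates tend to $\alpha_1\mathrm{kl}(p,A(y))$ and $\alpha_1\mathrm{kl}(p,B(y))$. Within $2\varepsilon$ of $p$ we have $\mathrm{kl}(q,q')=(1+O(\varepsilon))(q-q')^2/(2v)$. So we can fix the variance such that

$$\rho_A=(1+O(\varepsilon))\frac{\alpha_1w^2}{2v},\qquad \rho_B=(1+O(\varepsilon))\frac{\alpha_1\varepsilon^2w^2}{2v}.$$

Let system 1 respond as $F$ in the first half of the run and as $B$ in the second. The other systems follow their true laws. Choose at least $1/\varepsilon$ values of $w$, finitely many, with disjoint intervals $J_w$.

Because the policy is separate, the law of the first-half thresholds of system 1 does not depend on $w$. By averaging and Markov's inequality, there is a $w$ such that, for infinitely many $T$ and with probability at least $1/2$, at most $2\varepsilon N_{1T}$ of these thresholds lie in $J_w$. On that event the two costs are at most $(\frac12+O(\varepsilon))\rho_A$ and $(\frac12+O(\varepsilon))\rho_B$.

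The selection is false for at least one of the two instances. By Lemma 2, one of them has efficiency at most $\frac12+O(\varepsilon)$. Both rates are $O(\varepsilon^2)$, so letting $\varepsilon\to0$ finishes the proof. ∎

### A.4 Proof of Theorem 2

Suppose that for every $i$ some policy has efficiency at least $1-1/i$ on all instances.

*Step 1: two scenarios.* Let $G_c(x)=x+cx(1-x)$, a distribution function on $[0,1]$ for $|c|\le1$. Fix $d\in(0,1/4]$. In the first half of the run, systems 1 and 2 respond as $(G_0,G_d)$. In the second half they respond as $(G_0,G_{-d})$ in scenario I and as $(G_{2d},G_d)$ in scenario II. Any other systems respond as the uniform law on $[-4,-3]$.

In each scenario one of systems 1 and 2 is *steady*, with the same law $G$ throughout. Put $y=G(x)-p$, and write the response probability of system $j\in\{1,2\}$ as $p+\nu_j$. For the steady system $\nu_j=y$. For the other, $\nu_j=y\pm dx(1-x)$, with opposite signs in the two halves.

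Let $\mu_j$ be the empirical distribution, over the samples of system $j$, of the pair consisting of the threshold clipped to $[0,1]$ and the half of the run.

*Step 2: test instances.* Take $r>0$ and a continuous strictly increasing $w:[0,1]\to(0,1)$. Extend $w$ to an increasing homeomorphism from $[-1,2]$ onto $[0,1]$. Define $\tau_1,\tau_2\ge0$ by

$$\alpha_1K(-\tau_1)=r(1-w),\qquad \alpha_2K(\tau_2)=rw .$$

Set $F_1=p_{-\tau_1}$ and $F_2=p_{\tau_2}$ on $[-1,2]$, and extend them to continuous strictly increasing distribution functions. Give each other system its response law mixed with a small multiple of a normal law. If the multiple is small enough, system 1 is best, $\rho=r$, and the other systems contribute arbitrarily little cost.

Lemma 2 applies to these instances, and clipping the thresholds of systems 1 and 2 can only increase the cost. We also use the same construction with systems 1 and 2 interchanged.

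Fix a countable dense set of pairs $(r,w)$. Run the $i$th policy in both scenarios, coupled to agree in the first half. By Lemma 2, for large $T$ there is an outcome with the following property in both scenarios. For each of the first $i$ tests for which the selection is false, the cost from systems 1 and 2 is at least $(1-3/i)r$.

Let $i\to\infty$ along a subsequence on which the selections are constant and the measures $\mu_j$ converge weakly. The limits, still denoted by $\mu_j$, give mass $1/2$ to each half. Their first-half parts agree in the two scenarios. If system 1 is not selected in a scenario, (2) gives

$$r\!\int\! w\,d(\mu_2-\mu_1)+\alpha_1\!\int\!\tau_1\nu_1\,d\mu_1-\alpha_2\!\int\!\tau_2\nu_2\,d\mu_2+\sum_{j=1}^2\alpha_j\!\int\!\mathrm{kl}(p+\nu_j,p)\,d\mu_j\ge0.\tag{7}$$

By continuity, (7) holds for all $r>0$ and all continuous nondecreasing $w:[0,1]\to[0,1]$. If system 1 is selected, it holds with the indices interchanged.

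Now let $d\to0$ along a sequence on which the selections are constant. We show that in each scenario, along a subsequence, $y/d\to0$ in probability under both $\mu_1$ and $\mu_2$. After relabeling, we may assume that (7) holds as written, with either system steady.

*Step 3: the thresholds lie within $O(d)$ of the steady quantile.* As $\tau\to\infty$, we have $K(-\tau)=p\tau+O(1)$ and $K(\tau)=(1-p)\tau+O(1)$. Dividing (7) by $r$ and letting $r\to\infty$ gives

$$\int(1-w)\frac{p+\nu_1}{p}\,d\mu_1+\int w\,\frac{1-p-\nu_2}{1-p}\,d\mu_2\ge1.\tag{8}$$

Let $\sigma^2=\int y^2\,d(\mu_1+\mu_2)$. For any fixed Lipschitz function $g$,

$$\int g(y)\nu_j\,d\mu_j=\int g(y)\,y\,d\mu_j+O(d\sigma).\tag{9}$$

Indeed, $g(y)x(1-x)$ is Lipschitz in $y$, uniformly in $d$, and its value at $y=0$ cancels between the two halves.

Write $q=p+y$ and $H=(1-p)^2q+p^2(1-q)=q(1-q)+y^2$, so that $\min(p,1-p)^2\le H\le1$. The function $w=(1-p)^2q/H$ is increasing and Lipschitz, and

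$$(1-w)\frac qp=p\Big(1-\frac{y^2}{H}\Big),\qquad w\,\frac{1-q}{1-p}=(1-p)\Big(1-\frac{y^2}{H}\Big).$$

Substituting in (8) and using (9) gives $\min(p,1-p)\,\sigma^2\le O(d\sigma)$. Hence $\sigma=O(d)$, and also $\int\nu_j^2\,d\mu_j=O(d^2)$.

*Step 4: the two limits coincide.* Along a subsequence, the law of $\zeta=y/d$ under $\mu_j$ converges to some $\bar\mu_j$. The second moments are bounded, so integrals of continuous functions of linear growth converge as well.

Let $W:\mathbb R\to[0,1]$ be continuous and nondecreasing. Taking $w=W(y/d)$ in (8) gives $\int W\,d\bar\mu_2\ge\int W\,d\bar\mu_1$. Taking $w\equiv0$ and $w\equiv1$, and using (9), gives

$$\int\zeta\,d\bar\mu_1\ge0\ge\int\zeta\,d\bar\mu_2 .$$

Thus $\bar\mu_2$ is stochastically larger than $\bar\mu_1$ but has no larger mean. So the two equal a common law $\bar\mu$ with mean zero, and $\int\nu_j\,d\mu_j=o(d)$.

*Step 5: the limit is a point mass.* In (7) take $w=W(y/d)$ and $r=M^2d^2$, with $M$ fixed. The first term is $o(d^2)$ by Step 4. The last is at most $Cd^2$, with $C$ independent of $M$. Since $K(\tau)=v\tau^2/2+O(|\tau|^3)$, uniformly in $x$ we have

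$$\alpha_1\tau_1=Md\sqrt{2\alpha_1(1-W)/v}+O(d^2),\qquad \alpha_2\tau_2=Md\sqrt{2\alpha_2W/v}+O(d^2).$$

Divide (7) by $Md^2$, let $d\to0$, and then let $M\to\infty$. This yields

$$\liminf_{d\to0}\frac1d\Big[\sqrt{\alpha_1}\int\sqrt{1-W}\,\nu_1\,d\mu_1-\sqrt{\alpha_2}\int\sqrt W\,\nu_2\,d\mu_2\Big]\ge0.\tag{10}$$

Let $g:\mathbb R\to(0,1)$ be continuous and strictly decreasing. If system 1 is steady, take $W=1-\varepsilon^2g^2$. Since $\sqrt W=1+O(\varepsilon^2)$ and $\int\nu_2\,d\mu_2=o(d)$, (10) gives

$$\varepsilon\int g(\zeta)\zeta\,d\bar\mu\ge-O(\varepsilon^2).$$

Letting $\varepsilon\to0$ and using the zero mean, we get $\int(g(\zeta)-g(0))\zeta\,d\bar\mu\ge0$. The integrand is negative except at zero, so $\bar\mu$ is the point mass at zero. If system 2 is steady, the choice $W=\varepsilon^2g(-\zeta)^2$ gives the same conclusion.

*Step 6: contradiction.* The first-half part of $\mu_1$ has mass $1/2$ and is common to both scenarios. Under it, along a subsequence, both $(G_0(x)-p)/d$ and $(G_d(x)-p)/d$ tend to zero in measure. The first statement gives $x\to p$. The difference of the two quantities is $x(1-x)$, which then tends to $p(1-p)>0$. This is a contradiction. ∎

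### A.5 Proof of Proposition 3

Use the window $[0,8]$. Let $\langle s,s';y\rangle$ be the function that equals $s$ up to $y$, equals $s'$ from $y+1$ on, and is linear in between. Fix a small $\varepsilon>0$, and let $G=\langle\frac12-\varepsilon^3,\frac12+\varepsilon^3;6\rangle$.

In the first $4T/7$ stages, system 1 responds as $G$ and system 2 as a point mass at 5. After that there are two scenarios.

- In scenario I, system 1 keeps the law $G$ and the point mass moves to 8.
- In scenario II, system 1 returns 1 with probability $\frac12+\varepsilon^2$ at every threshold in the window, and the point mass moves to 1.

During the common first phase, let $L\alpha_2T$ be the number of ones from system 2. Let $V\alpha_1T$ be the number of thresholds at most 3 used for system 1 in that phase.

Each instance in the table below has a scale $\gamma$. Put $r=\alpha_1\mathrm{kl}(\frac12,\frac12+\gamma)$, and define $\epsilon_\gamma<\frac12$ by $\alpha_2\mathrm{kl}(\frac12,\epsilon_\gamma)=r$. If $\alpha_2\le\varepsilon^7$, then

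$$\alpha_2\log(1/\epsilon_\gamma)=(2+O(\varepsilon))r,\qquad \alpha_2\log4=O(\varepsilon)r .$$

| No. | $F_1$ | $F_2$ | $\gamma$ | Best | Scenario | Bound on $C_T/r$ |
|---|---|---|---|---|---|---|
| 1 | $G$ | $\langle\frac14,1-\epsilon_\gamma;5\rangle$ | $\varepsilon^3$ | 1 | I | $6/7$ |
| 2 | $G$ | $\langle\epsilon_\gamma,\frac34;7\rangle$ | $\varepsilon^3$ | 2 | I | $2L$ |
| 3 | $\langle\frac12-\varepsilon^3,\frac12+\varepsilon^2;3\rangle$ | $\langle\epsilon_\gamma,\frac34;4\rangle$ | $\varepsilon^2$ | 2 | I | $1-V$ |
| 4 | $\frac12+\varepsilon^2$ | $\langle\epsilon_\gamma,\frac34;0\rangle$ | $\varepsilon^2$ | 2 | II | $4/7$ |
| 5 | $\langle\frac12-\varepsilon,\frac12+\varepsilon^3;2\rangle$ | $\langle\frac14,1-\epsilon_\gamma;1\rangle$ | $\varepsilon$ | 1 | II | $2(\frac47-L)+V+\frac37$ |

Each instance has $\rho\ge r$. To see this, split the line at $6,7,4,0,2$ respectively. One term of (1) is at least $r$ to the left of the split, and the other is at least $r$ to the right.

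The last column holds up to $O(\varepsilon)$ for large $T$, for the following reasons.

- A bit from system 2 costs at most $\log4$, with the following exceptions, each costing at most $\log(1/\epsilon_\gamma)$: second-phase zeros in row 1, first-phase ones in row 2, and first-phase zeros in row 5.
- A bit from system 1 costs at most $(1+O(\varepsilon))r/\alpha_1$. It costs nothing in rows 1 and 2, at thresholds at most 3 in row 3, and during the second phase in row 4. At thresholds above 3 in row 5 it costs $O(\varepsilon^2)r$.

Suppose that a policy has efficiency above $6/7+C\varepsilon$ on all five instances, where $C$ is a sufficiently large constant. By Lemma 2 and rows 1 and 4, with probability tending to one it selects system 1 in scenario I and system 2 in scenario II. These selections are false in rows 2, 3 and 5.

By Lemma 2 again, the bounds in those three rows each exceed $6/7$ with probability tending to one. They depend only on the common first phase, and their sum is identically $18/7$. This is a contradiction, so $\mathscr E^*\le6/7+C\varepsilon$ whenever $\alpha_2\le\varepsilon^7$. ∎
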